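\documentclass[prb,onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Li}{\operatorname{Li}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cN}{\mathcal N}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{Exact boundary exponents $D_1$ and $\alpha_0$ of critical power-law
random matrices on Gaudin-gas sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The boundary exponents of critical power-law random banded matrices have been
known analytically only for small and for large band width $b$. We determine two
of them, the information dimension $D_1$ and the typical exponent $\alpha_0$, at
all $b$ and all energies, in the orthogonal and unitary classes. The result is
proved for Gaussian matrices whose sites form a Gaudin gas, as in the
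Moshe--Neuberger--Shapiro ensemble, instead of a lattice. Both exponents are
defined through disorder averages. At a hard wall
$1-D_1=\alpha_0-1=\rho/P$, where $\rho$ is the bulk density of states and $P$ is
the pressure of the levels, and we compute both explicitly. At a permeable wall,
modeled by a jump of the site density, $\rho$ and $P$ are replaced by their
jumps. The exponents then vary continuously with the medium behind the wall while
the bulk in front of it is fixed.
\end{abstract}

\maketitle

\section{Introduction}
\label{s1}

Wave functions at an Anderson transition are multifractal \cite{review}. In a
one-dimensional critical sample of length $L$ their moments are expected to obey
\begin{equation}
L\langle|\psi(x)|^{2q}\rangle\sim L^{-\tau_q},\qquad \tau_q=q-1+\Delta_q ,
\end{equation}
with a nonlinear function $\tau_q$. Two slopes of this function are of special
interest. The information dimension $D_1=\tau'_1$ governs the entropy of the wave
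functions, and $\alpha_0=\tau_0'$ governs their typical intensity. In a metal both
are equal to one.

At the boundary of a critical system the exponents take new values
\cite{surface}. They have been used to test candidate field theories of the
quantum Hall transition \cite{obuse}. Exact values are known in special symmetry
classes, for example at the spin quantum Hall transition \cite{surface,sqh}. In
the Wigner--Dyson classes one relies on expansions and on numerics.

The standard testing ground is the power-law random banded matrix (PRBM) model
\cite{prbm}, in which the variance of $H_{ij}$ is $[1+(i-j)^2/b^2]^{-1}$. It is
believed to be critical for every $b$. It has been treated by the $\sigma$-model
for $b\gg1$ and by Levitov's real-space renormalization for $b\ll1$
\cite{levitov,ME}. Mildenberger, Subramaniam, Narayanan, Evers, Gruzberg, and
Mirlin \cite{source} extended both expansions to the boundary. They found that the
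boundary exponents depend on an additional parameter $p$, the strength of hopping
reflected by the wall. For a plain cut, $p=0$, they obtained
$\tau^{\rm s}_q\simeq\tau^{\rm b}_q/2$ at small $b$ and
$\Delta_q^{\rm s}\simeq R_0\Delta_q^{\rm b}$ at large $b$, with the numerical
estimate $R_0=2.78$. Between these limits only simulations were available. Recent
rigorous work on the PRBM \cite{FYY} concerns localization lengths.

The PRBM has a close relative, the ensemble of Moshe, Neuberger, and Shapiro (MNS)
\cite{MNS}. It has the same variance profile, but its sites are random \cite{KM}
and form a Gaudin gas \cite{gaudin}. In the unitary class its eigenvalues are free
fermions at finite temperature, so the level compressibility $\chi$ is known.
Bogomolny and Giraud \cite{BG} conjectured that $D_1=1-\chi$ in the bulk of a
critical system; see Ref.~\onlinecite{jiricek} for recent numerical tests.

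Here we prove a formula for the \emph{boundary} exponents of the PRBM on
Gaudin-gas sites. It holds at every coupling, and also in the orthogonal class,
where the levels are not free fermions. At a hard wall it reads
\begin{equation}
1-D_1^{\rm s}=\alpha_0^{\rm s}-1=\rho/P .
\label{main}
\end{equation}
Thus the boundary measures the equation of state of the gas of levels. To our
knowledge, no boundary exponent of an ensemble of PRBM type has been obtained at
finite $b$ before. The main step is an identity, exact at finite $L$, which
expresses the entropy of the wave functions at the wall through the profile of the
local density of states.

Section~\ref{s2} defines the model and states the theorem. The identity is derived
in Sec.~\ref{s3}, and the limit $L\to\infty$ is taken in Sec.~\ref{s4}. In
Sec.~\ref{s5} we compare with the known asymptotics. Section~\ref{s6} lists what
remains open.

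\section{Model}
\label{s2}

Let $\Omega$ be either the half-line $(0,\infty)$, with $d(x,x')=|x-x'|$, or a
ring of length $L$, identified with $(0,L)$, with the chord distance
$d(x,x')=(L/\pi)|\sin[\pi(x-x')/L]|$. Put
\begin{equation}
J(x,x')=\frac{1}{1+d(x,x')^2/b^2}.
\end{equation}
Given sites $x_1,\dots,x_N\in\Omega$, the matrix $H$ is real symmetric
($\beta=1$) or complex Hermitian ($\beta=2$). Its entries are independent centered
Gaussians, circular in the complex case, with
\begin{equation}
\langle|H_{ij}|^2\rangle=J(x_i,x_j)\quad(i\ne j),\qquad
\langle H_{ii}^2\rangle=2/\beta .
\end{equation}
The sites form the grand canonical gas with weight
\begin{equation}
\frac1{N!}\prod_j\frac{z(x_j)\,dx_j}{2\pi b}\,
\prod_{i<j}\bigl[1-J(x_i,x_j)\bigr]^{\beta/2}.
\label{gas}
\end{equation}
For $\beta=2$ and constant fugacity on the ring, this is the grand canonical MNS
ensemble. We take $z(x)=z\gamma(x)$ with $\gamma(x)=e^{-ax/L}$, and consider two
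kinds of boundary at $x=0$.

\emph{Hard wall.} $\Omega$ is the half-line and $a=1$. We put $z_-=0$. This is the
model of Ref.~\onlinecite{source} with $p=0$, on random sites. The slow decay of
$\gamma$ replaces the far end of the sample.

\emph{Permeable wall.} $\Omega$ is the ring and $a\neq0$. The fugacity is $z$ just
to the right of the origin and $z_-=ze^{-a}$ just to the left. A particle that
hops across the wall finds a medium with a different density of sites.

In both cases the bulk at $0<x\ll L$ is fixed by $b$ and $z$. We write
$\gamma_\infty=z_-/z$.

Let $E_\alpha,\psi_\alpha$ be the eigenvalues and normalized eigenvectors of $H$.
Brackets denote the average over sites and entries. The average
$\langle\cdots\rangle_0$ is taken with one more site pinned at $x_0=0$; this site
enters both $H$ and the pair product in (\ref{gas}). For an energy interval $I$
define
\begin{equation}
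S_L=-\frac{\bigl\langle\sum_{E_\alpha\in I}|\psi_\alpha(0)|^2
\ln|\psi_\alpha(0)|^2\bigr\rangle_0}
{\bigl\langle\sum_{E_\alpha\in I}|\psi_\alpha(0)|^2\bigr\rangle_0},
\qquad
A_L=-\frac{\bigl\langle\sum_{E_\alpha\in I}\ln {\cal I}_\alpha\bigr\rangle}
{\bigl\langle\sum_{E_\alpha\in I}1\bigr\rangle}.
\end{equation}
Here ${\cal I}_\alpha=\sum_jJ(0,x_j)|\psi_\alpha(x_j)|^2$ is the intensity at the
wall, coarse grained over a length $b$. The boundary exponents are
$D_1^{\rm s}=\lim S_L/\ln L$ and $\alpha_0^{\rm s}=\lim A_L/\ln L$.

The answer involves the function
\begin{equation}
\cN(z)=\ln(1+z)\quad(\beta=2),\qquad
\cN(z)=\int_0^\infty\frac{2z\,d\xi}{\sqrt{z^2+4\pi\xi e^{2\xi}}}\quad(\beta=1).
\label{calN}
\end{equation}
Put $F(\zeta)=\int_{-\infty}^\infty\cN(\zeta e^{-v^2})\,dv$ and
\begin{equation}
P(E;z)=\frac{\sqrt\beta}{4\pi^2b}\,F\bigl(ze^{-\beta E^2/4}\bigr),\qquad
\rho(E;z)=z\,\partial_zP(E;z).
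\label{Prho}
\end{equation}
We will see that the homogeneous system has site density $\cN(z)/2\pi b$ and
density of states $\rho(E;z)$ per unit length. Hence $P$ is the partial pressure of
the levels at energy $E$. The usual normalization of one site per unit length is
$\cN(z)=2\pi b$.

\begin{theorem}
\label{thm}
Let $\beta\in\{1,2\}$, $b>0$ and $z>0$, and let $I$ be a bounded interval of
positive length. For the hard wall, and for the permeable wall with any $a\ne0$,
the limits $D_1^{\rm s}$ and $\alpha_0^{\rm s}$ exist, and
\begin{equation}
1-D_1^{\rm s}=\alpha_0^{\rm s}-1
=\frac{\int_I[\rho(E;z)-\rho(E;z_-)]\,dE}{\int_I[P(E;z)-P(E;z_-)]\,dE}.
\label{result}
\end{equation}
\end{theorem}

At the hard wall, shrinking $I$ to a point $E$ gives Eq.~(\ref{main}), that is,
\begin{equation}
1-D_1^{\rm s}=\frac{\zeta F'(\zeta)}{F(\zeta)},\qquad
\zeta=ze^{-\beta E^2/4}.
\label{wall}
\end{equation}
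For $\beta=2$ and unit site density this is
\begin{equation}
D_1^{\rm s}=1-\frac{\Li_{1/2}(-\zeta)}{\Li_{3/2}(-\zeta)},\qquad
\zeta=(e^{2\pi b}-1)\,e^{-E^2/2}.
\end{equation}

On the ring, the reflection $x\to L-x$ exchanges $z$ and $z_-$ and leaves both
sides of (\ref{result}) unchanged. We therefore assume $a>0$ in the proof.

\section{Boundary multifractality: An exact sum rule}
\label{s3}

Throughout this section $L$ is fixed. For a polynomial $f$, define the local
density of states $\rho_L(x;f)$ by
$\langle\sum_{x_j\in B}f(H)_{jj}\rangle=\int_B\rho_L(x;f)\,dx$. Set
\begin{equation}
\kappa(x)=\frac1x\quad\text{(half-line)},\qquad
\kappa(x)=\frac\pi L\cot\frac{\pi x}{L}\quad\text{(ring)}.
\end{equation}

\subsection{Two-matrix representation}

Let $X={\rm diag}(x_j)$ on the half-line. On the ring let $X=RU$, where
$R=L/2\pi$ and $U={\rm diag}(e^{ix_j/R})$. In both cases
\[
\sum_{ij}|H_{ij}|^2/J(x_i,x_j)=\tr H^2+b^{-2}\|[X,H]\|^2,
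\]
with the Frobenius norm. The normalization of the Gaussian density contributes
$\prod_{i<j}J^{-\beta/2}$. Together with the pair product in (\ref{gas}) it gives
$\prod_{i<j}[d(x_i,x_j)/b]^\beta$, which is the Jacobian for diagonalizing $X$.

Now conjugate $X$ and $H$ by an independent Haar-distributed orthogonal or unitary
matrix. At fixed $N$ the pair then has a law proportional to
\begin{equation}
\exp\Bigl[-\frac aL\sum_jx_j-\frac\beta4\tr H^2
-\frac{\beta}{4b^2}\|[X,H]\|^2\Bigr]\,dX\,dH .
\label{two}
\end{equation}
Here $dH$ is Lebesgue measure. On the half-line $dX$ is Lebesgue measure on
positive matrices. On the ring it is the measure of Dyson's circular ensemble,
which is invariant under $U\to VUV^T$ for unitary $V$. The representation is that
of Ref.~\onlinecite{MNS}; on the line it is Hoppe's two-matrix model \cite{KKN}.

Consider the measure $M[\,\cdot\,]=\langle\sum_\alpha\cdot\,\rangle$ on samples
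with one marked level $E=E_\alpha$. We pass to a basis in which $H$ is diagonal and
$\psi_\alpha$ is the first basis vector $e$. The spectral measure of $X$ at $e$,
viewed as a measure on $\Omega$, is
$\mu=\sum_j|\psi_\alpha(x_j)|^2\delta_{x_j}$. In this basis
\begin{equation}
\|[X,H]\|^2=\sum_{\alpha,\alpha'}(E_\alpha-E_{\alpha'})^2|X_{\alpha\alpha'}|^2 .
\label{comm}
\end{equation}

\subsection{Rank-one flow}

We move the sites while keeping $H$ fixed. For $s\in\Omega$ put
\begin{equation}
X_s=X_0+s\,ee^\dagger\quad\text{(half-line)},\qquad
X_s=V_sX_0V_s,\quad V_s=e^{is\,ee^\dagger/2R}\quad\text{(ring)}.
\end{equation}
The initial matrix $X_0$ is required to have a site at $0$; on the half-line it is
also nonnegative. Let $\phi$ be the unit eigenvector belonging to this site, and
let $w=|\langle e,\phi\rangle|^2$. Write $\mu_s$ for the spectral measure of $X_s$
at $e$. Almost surely $e$ is cyclic, so $w>0$ and all sites are distinct.

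Parts (b) and (c) of the next lemma belong to the standard theory of rank-one
perturbations \cite{simon}. Part (a) is special to the ensemble.

\begin{lemma}
\label{flow}
(a) Almost every $X$ equals $X_s$ for a unique pair $(X_0,s)$. In these variables
$M=\nu\otimes\gamma(s)\,ds$, where $\nu$ is a finite measure on the triples
$(N,X_0,H)$.

(b) For every $s\in\Omega$,
\begin{equation}
\int\kappa\,d\mu_s=\kappa(s),\qquad
\int\frac{\mu_s(dx)}{d(x,0)^2}=\frac1{w\,d(s,0)^2}.
\label{ids}
\end{equation}

(c) Each $x\in\Omega$ is a site of $X_s$ for at most one value $s=s(x)$. Put
$g(x)=\gamma(s(x))$, or $g(x)=0$ if there is no such value. Then
\begin{equation}
\int_\Omega\gamma(s)\,\mu_s(dx)\,ds=g(x)\,dx .
\label{avg}
\end{equation}
On the ring, $s(x)$ exists for all but finitely many $x$.
\end{lemma}

\pf
On the half-line, the Schur complement formula shows that $X-see^\dagger$ is
nonnegative and singular exactly when $1/s=\langle e,X^{-1}e\rangle$. Moreover
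$X_s\phi=s\langle e,\phi\rangle e$, so $\|X_s^{-1}e\|^2=1/(ws^2)$. This gives
uniqueness and (b).

On the ring, $U_s=X_s/R$ is conjugate to $V_s^2U_0$ by a unitary that fixes $e$ up
to a phase. Put $U=V_s^2U_0$ and $\omega=e^{is/R}$. The equation $U_0\phi=\phi$ is
equivalent to $(U-1)\phi=(\omega-1)\langle e,\phi\rangle e$. If $1$ is not an
eigenvalue of $U$, this has a nonzero solution exactly when
$\langle e,(U-1)^{-1}e\rangle=(\omega-1)^{-1}$. Since
$(e^{ix/R}-1)^{-1}=-\frac12-iR\kappa(x)$, the condition is the first identity in
(\ref{ids}), and it determines $s\in(0,L)$ uniquely. Taking the norm of
$(U-1)^{-1}e$ gives the second identity.

In both geometries, first-order perturbation theory gives
$dx_j/ds=\mu_s(\{x_j\})>0$. The uniqueness argument applies to any point in place
of $0$, so no point is visited twice; on the ring every point that is not a site of
$X_0$ is visited. Changing variables from $s$ to $x_j$ gives (c).

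Summing the velocities gives $\sum_jx_j(s)=\sum_jx_j(0)+s$. The flow preserves
$dX$, and it preserves (\ref{comm}) because it does not change the modulus of any
off-diagonal entry. The density (\ref{two}) thus depends on $s$ only through
$e^{-as/L}$. This proves (a), with $\nu[1]\int\gamma=\langle N\rangle<\infty$.
\eop

\subsection{The sum rule}

\begin{lemma}
\label{sum}
There is a constant $c_L>0$ such that, for bounded measurable $G$,
\begin{equation}
\nu[G(E,w)]=c_L\Bigl\langle\sum_\alpha|\psi_\alpha(0)|^2\,
G\bigl(E_\alpha,|\psi_\alpha(0)|^2\bigr)\Bigr\rangle_0 .
\label{palm}
\end{equation}
For every polynomial $f$,
\begin{gather}
\nu[f(E)]=\rho_L(0^+;f)=\frac{\int_\Omega\rho_L(x;f)\,dx}{\int_\Omega\gamma(x)\,dx},
\label{contact}\\
(1-\gamma_\infty)\,\nu\Bigl[f(E)\ln\frac1w\Bigr]
=\int_\Omega\bigl[\rho_L(0^+;f)\gamma(x)-\rho_L(x;f)\bigr]\kappa(x)\,dx .
\label{sumrule}
\end{gather}
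\end{lemma}

Equation (\ref{contact}) is an energy-resolved form of the contact theorem for
classical fluids \cite{HBL}, which equates the density at a hard wall with the
pressure. Equation (\ref{sumrule}) is the sum rule.

\medskip\pf
Take $G$ bounded and continuous, and consider
\[
\delta^{-1}\Bigl\langle\sum_\alpha\sum_{x_j<\delta}|\psi_\alpha(x_j)|^2\,
G\bigl(E_\alpha,|\psi_\alpha(x_j)|^2\bigr)\Bigr\rangle .
\]
As $\delta\to0$, this tends to the right-hand side of (\ref{palm}), with $c_L$ the
site density at $0^+$. Indeed, the weight (\ref{gas}) and the Gaussian law of $H$
depend continuously on the position of a site. By Lemma~\ref{flow}, the same
quantity equals
\[
\nu\Bigl[\delta^{-1}\int_0^\delta g(x)\,G\bigl(E,\mu_{s(x)}(\{x\})\bigr)\,dx\Bigr].
\]
Here $g\le1$, while $g(x)\to1$ and $\mu_{s(x)}(\{x\})\to w$ as $x\to0$. Dominated
convergence gives (\ref{palm}) for continuous $G$, and hence in general. It implies
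the first equality in (\ref{contact}). The second follows from
$M[f]=\nu[f]\int\gamma$.

Next we prove that, for $\nu$-almost every sample,
\begin{equation}
(1-\gamma_\infty)\ln\frac1w=\int_\Omega[\gamma(x)-g(x)]\,\kappa(x)\,dx .
\label{path}
\end{equation}
Consider the ring and let $\Omega_\delta=(\delta,L-\delta)$. A site leaves the
origin at $s=0$ with velocity $w$, and a site arrives there at $s=L$ with the same
velocity. Hence $s_1=s(\delta)$ and $s_2=s(L-\delta)$ satisfy $s_1\sim\delta/w$ and
$L-s_2\sim\delta/w$ as $\delta\to0$.

For $s_1<s<s_2$ all sites lie in $\Omega_\delta$, so
$\int_{\Omega_\delta}\kappa\,d\mu_s=\kappa(s)$ by (\ref{ids}). For the remaining
$s$ this integral is bounded uniformly in $\delta$, since the one site near the
origin is excluded from it. By (\ref{avg}),
$\int_{\Omega_\delta}g\kappa=\int_{s_1}^{s_2}\gamma\kappa+o(1)$. Therefore
\[
\int_{\Omega_\delta}(\gamma-g)\kappa
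=\int_\delta^{s_1}\gamma\kappa+\int_{s_2}^{L-\delta}\gamma\kappa+o(1)
\longrightarrow\ln\frac1w-\gamma_\infty\ln\frac1w .
\]
On the half-line take $\Omega_\delta=(\delta,\infty)$; the second term is then
absent. This proves (\ref{path}).

Finally, (\ref{avg}) gives $\rho_L(x;f)=\nu[f(E)g(x)]$ for almost every $x$. So
(\ref{sumrule}) follows by integrating (\ref{path}) against $f\,d\nu$, once the
integrals may be exchanged. We may assume $f\ge0$, since every polynomial is a
difference of nonnegative ones. For $x<L/2$ the integrand of (\ref{path}) is at
least $(\gamma-1)\kappa$, which is bounded. For $x>L/2$ on the ring it is at least
$(\gamma-\gamma_\infty)\kappa$, which is also bounded. For $x>L/2$ on the half-line
its modulus is at most $2(\gamma+g)/L$, and $\int g=\int\gamma=L$. Tonelli's
theorem therefore applies.
\eop

\section{Boundary multifractality: Thermodynamic limit}
\label{s4}

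It remains to find $\rho_L(x;f)$ away from the wall. Constants $C$ may depend on
$b$, $a$, $f$ and an upper bound for the fugacity, but not on $L$.

Write $\eta$ for the set of sites, $y(x)=z(x)/2\pi b$, and
$u=1-(1-J)^{\beta/2}$. Then $0\le u\le J$ and
$|\partial_xu|+|\partial_xJ|\le CJ$. It follows directly from (\ref{gas}) that
\begin{equation}
\Bigl\langle\sum_{x\in\eta}G(x,\eta\setminus x)\Bigr\rangle
=\Bigl\langle\int c(x,\eta)\,G(x,\eta)\,dx\Bigr\rangle,\qquad
c(x,\eta)=y(x)\prod_{x'\in\eta}[1-u(x,x')].
\label{gnz}
\end{equation}
In particular, the $k$-point correlation function of the sites is at most
$\prod_iy(x_i)$.

By Wick's theorem, the Gaussian average of $f(H)_{jj}$ is a finite linear
combination of \emph{graph sums}. A graph sum runs over the placements of a
connected graph, rooted at $x_j$, on distinct sites, with a factor $J$ for each
edge. Since $J\le1$ and $\int J\,dx\le C$, its average is bounded by keeping a
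spanning tree. Together with (\ref{gnz}), this gives
\begin{equation}
\rho_L(x;f)=z(x)\,h_L(x),\qquad |h_L|+|h_L'|\le C .
\label{lip}
\end{equation}
On the ring, $h_L$ is continuous across the origin.

\subsection{Local equilibrium}

The following Poincar\'e inequality holds at all densities. The argument is due to
Boudou, Caputo, Dai Pra, and Posta \cite{BCDP}, and the use of positive
definiteness is due to Kondratiev, Kuna, and Ohlerich \cite{KKO}.

\begin{lemma}
\label{poinc}
For the gas (\ref{gas}) in a bounded interval, with any bounded fugacity profile,
\[
\Var\Phi\le{\cal E}(\Phi)\equiv
\Bigl\langle\sum_{x\in\eta}[\Phi(\eta)-\Phi(\eta\setminus x)]^2\Bigr\rangle .
\]
\end{lemma}

\pf
The kernel $J$ is a multiple of the Poisson kernel of the line or the circle, so it
is positive definite. So is $u$, which for $\beta\le2$ is a power series in $J$
with nonnegative coefficients. Put $D_x\Phi=\Phi(\eta\cup x)-\Phi(\eta)$. By
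(\ref{gnz}), the operator
\[
{\cal L}\Phi=\sum_{x\in\eta}[\Phi(\eta)-\Phi(\eta\setminus x)]
-\int c(x,\eta)D_x\Phi\,dx
\]
is symmetric with quadratic form ${\cal E}$, and its kernel consists of the
constants. Expanding the square and using (\ref{gnz}) again, we get
\[
\langle({\cal L}\Phi)^2\rangle={\cal E}(\Phi)+\Bigl\langle\iint
c(x,\eta)c(x',\eta)\bigl\{u\,D_x\Phi\,D_{x'}\Phi
+(1-u)(D_xD_{x'}\Phi)^2\bigr\}dx\,dx'\Bigr\rangle\ge{\cal E}(\Phi).
\]
Hence ${\cal L}$ has no spectrum in $(0,1)$, which is the claim. To avoid questions
of domain, first restrict to $N\le N_0$ and then let $N_0\to\infty$. The restricted
operator is bounded. In the identity one then has $c=0$ when $N=N_0$, and $u$ is
replaced by the positive definite kernel $1$ when $N=N_0-1$.
\eop

\begin{lemma}
\label{lda}
For each polynomial $f$ there is a continuous function $\rho(f;z)$, equal to $O(z)$
as $z\to0$, with the following property. Let $z(x)=Z(x/L)$ on the half-line, on the
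cut ring, or on the whole line, with $Z$ bounded, integrable and Lipschitz. Then
\[
\lim_{m\to\infty}\,\limsup_{L\to\infty}\,\sup_B\,
\Bigl|\frac1m\int_B\rho_L(x;f)\,dx-\rho(f;z_B)\Bigr|=0 ,
\]
where $B$ runs over intervals of length $m$ and $z_B$ is the fugacity at the
midpoint of $B$.
\end{lemma}

\pf
Let $\Phi$ be the Gaussian average of $\tr f(H_B)$, where $H_B$ is the restriction
of $H$ to the sites in $B$. The difference between $\int_B\rho_L$ and
$\langle\Phi\rangle$ consists of graph sums with an edge leaving $B$. It is
therefore at most $C\int_B\int_{B^c}J\le C\ln m$.

Condition on the sites outside $B$. Inside $B$ we then have the gas with activity
\[
y_0(x)=y(x)\prod_{x'\in\eta\setminus B}[1-u(x,x')].
\]
Interpolate between $y_0$ and $y_1=z_B/2\pi b$ so that $\sqrt{y_t}$ is linear in
$t\in[0,1]$. Then
\[
\partial_t\langle\Phi\rangle_t
={\rm Cov}_t\Bigl(\Phi,\sum_j\partial_t\ln y_t(x_j)\Bigr).
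\]
Lemma~\ref{poinc} and the bound on graph sums give $\Var_t\Phi\le Cm$. The same
lemma bounds the variance of the second argument by
\[
4\int_B(\sqrt{y_1}-\sqrt{y_0})^2\le4\int_B|y_1-y_0| .
\]
Averaged over the outside sites, the last integral is at most $C\ln m+Cm^2/L$.
Thus, as $L\to\infty$, the average $m^{-1}\int_B\rho_L$ differs by at most
$C\sqrt{\ln m/m}+o(1)$ from $\rho^{(m)}(f;z_B)$. Here $\rho^{(m)}$ is
$m^{-1}\langle\tr f(H)\rangle$ for an isolated interval of length $m$ with constant
fugacity. On the ring we have also used that the chord distance in $B$ tends to
$|x-x'|$.

Apply the same estimate inside an isolated interval of length $m'\gg m$. It gives
$|\rho^{(m')}-\rho^{(m)}|\le C\sqrt{\ln m/m}+Cm/m'$. So $\rho^{(m)}$ converges,
uniformly on bounded sets of fugacities, and we call the limit $\rho(f;z)$.
\eop

\subsection{Equation of state}

\begin{lemma}
\label{dens}
The site density is $\rho(1;z)=\cN(z)/2\pi b$.
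\end{lemma}

For $\beta=2$ this is Gaudin's result \cite{gaudin}. The gas with general $\beta$
arises in the theory of level dynamics \cite{yukawa}. We give a derivation that
covers both classes.

\medskip\pf
Let $\Xi$ be the partition function on the ring at constant $z$. Since
$z\partial_z\ln\Xi=\langle N\rangle$, Lemma~\ref{lda} gives
$L^{-1}\ln\Xi\to\int_0^z\rho(1;z')\,dz'/z'$.

Put $\theta=\beta/2$ and $\omega_j=e^{ix_j/R}$, and define $t\in(0,1)$ by
$(1-t)/\sqrt t=b/R$. Then
$1-J(x_i,x_j)=t|\omega_i-\omega_j|^2/|1-t\omega_i\bar\omega_j|^2$, and the pair
product in (\ref{gas}) equals
\[
t^{\theta N(N-1)/2}(1-t)^{\theta N}\prod_{i<j}|\omega_i-\omega_j|^{2\theta}
\prod_{i,j}(1-t\omega_i\bar\omega_j)^{-\theta}.
\]
We use two facts on Jack polynomials with parameter $1/\theta$
(Ref.~\onlinecite{macdonald}, Sec.~VI.10). The first is the Cauchy identity: the
last product equals
$\sum_\lambda t^{|\lambda|}{\sf P}_\lambda(\omega){\sf Q}_\lambda(\bar\omega)$,
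summed over partitions with at most $N$ parts. The second is the norm formula,
which in terms of $k_i=\lambda_i+\theta(N-i)$ reads
\[
\frac1{N!}\int{\sf P}_\lambda(\omega){\sf Q}_\lambda(\bar\omega)
\prod_{i<j}|\omega_i-\omega_j|^{2\theta}\prod_j\frac{dx_j}{L}
=\prod_{i=1}^N\frac{\Gamma(k_i+\theta)}{\Gamma(\theta)\Gamma(k_i+1)} .
\]
It follows that
\[
\Xi=\sum_N\sum_{k}\prod_{i=1}^NW(k_i),\qquad
W(k)=\frac{zL}{2\pi b}(1-t)^\theta t^k
\frac{\Gamma(k+\theta)}{\Gamma(\theta)\Gamma(k+1)},
\]
where $k_N\in{\mathbb N}_0$ and $k_i-k_{i+1}\in\theta+{\mathbb N}_0$.

The weight $W$ is decreasing, and $W(0)=O(L^{1-\theta})$. Let
$\epsilon=-\ln t\sim2\pi b/L$. For $\xi>0$ the function $W(\xi/\epsilon)$ tends to
$z\xi^{\theta-1}e^{-\xi}/\Gamma(\theta)$, and it is bounded by a multiple of this
limit.

For $\theta=1$ we have $\Xi=\prod_k[1+W(k)]$. Hence
$\epsilon\ln\Xi\to\int_0^\infty\ln(1+ze^{-\xi})\,d\xi$.

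For $\theta=1/2$, let $Y(k)$ be the same sum with the condition on $k_N$ replaced by
$k_N\in k+{\mathbb N}_0$. Then $Y(0)=\Xi$, $Y(\infty)=1$, and
\[
Y(k)=Y(k+1)+W(k)\,Y(k+\tfrac12).
\]
Define the decreasing function $r\ge1$ by $r-1/r=W$. Put
$Y_-(k)=\prod_{j\ge0}r(k+j/2)$ and $Y_+(k)=r(k)Y_-(k)$. Both tend to $1$ at
infinity. The inequalities
\[
W(k)+\frac1{r(k+\frac12)}\ge r(k),\qquad 1+W(k)\,r(k+\tfrac12)\le r(k)^2
\]
show that $Y_-$ is a subsolution and $Y_+$ a supersolution of the recursion. Its
coefficients are positive, so $Y_-(0)\le\Xi\le r(0)Y_-(0)$. Since
$\ln r={\rm arsinh}(W/2)$, we obtain
\[
\epsilon\ln\Xi\to2\int_0^\infty{\rm arsinh}
\frac{ze^{-\xi}}{2\sqrt{\pi\xi}}\,d\xi .
\]
Applying $z\partial_z$ to the two limits gives (\ref{calN}).
\eop

\begin{lemma}
\label{dos}
With $P(E;z)$ and $\rho(E;z)$ as in (\ref{Prho}),
\[
P(f;z)\equiv\int_0^z\rho(f;z')\frac{dz'}{z'}=\int f(E)P(E;z)\,dE,\qquad
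\rho(f;z)=\int f(E)\rho(E;z)\,dE .
\]
\end{lemma}

\pf
Put the gas on the whole line with $z(x)=ze^{-\beta x^2/4L^2}$. The first term in
the exponent of (\ref{two}) is then replaced by $-(\beta/4)\tr(X/L)^2$, and the law
is symmetric under the exchange of $H$ and $X/L$. Hence
$\langle\tr f(H)\rangle=\langle\sum_jf(x_j/L)\rangle$. Divide by $L$ and let
$L\to\infty$. Lemmas~\ref{lda} and \ref{dens}, with (\ref{lip}) to control the
tails, give
\[
\int\rho\bigl(f;ze^{-\beta v^2/4}\bigr)\,dv
=\frac1{2\pi b}\int f(E)\,\cN\bigl(ze^{-\beta E^2/4}\bigr)\,dE .
\]
Replace $z$ by $ze^{-\beta v'^2/4}$ and integrate over $v'$. In polar coordinates
the left-hand side becomes $(4\pi/\beta)P(f;z)$. This proves the first formula, and
the second is its derivative.
\eop

\subsection{Proof of Theorem \ref{thm}}

Write $[\![Q]\!]=Q(z)-Q(z_-)$ for the jump of a quantity at the wall. By
(\ref{lip}) and Lemma~\ref{lda}, $L^{-1}\int_\Omega\rho_L\to[\![P(f)]\!]/a$. Also
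$L^{-1}\int_\Omega\gamma=(1-\gamma_\infty)/a$. The contact theorem (\ref{contact})
therefore gives
\begin{equation}
(1-\gamma_\infty)\,\nu[f]\longrightarrow[\![P(f)]\!].
\label{lim1}
\end{equation}

Now consider the integral in (\ref{sumrule}). By (\ref{lip}), the points within
distance one of the wall contribute $O(1)$. So does the region $x>L/2$ of the
half-line.

On $1<x<L/2$ we have $\kappa(x)=1/x+O(1/L)$. For fixed $\delta>0$, the regions
$x<1/\delta$ and $x>\delta L$ contribute $O(\ln\delta^{-1})$. In between, $z(x)$ is
within $O(\delta)$ of $z$, and we apply Lemma~\ref{lda} to consecutive intervals of
length $m$. Letting $L\to\infty$, then $\delta\to0$, and then $m\to\infty$, we find
that $1<x<L/2$ contributes
\[
\bigl(\nu[f]-\rho(f;z)\bigr)\ln L+o(\ln L).
\]
On the ring $\kappa(L-x)=-\kappa(x)$, so the other side of the wall contributes
$-\bigl(\gamma_\infty\nu[f]-\rho(f;z_-)\bigr)\ln L+o(\ln L)$. Combining this with
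(\ref{lim1}), we get in both geometries
\begin{equation}
(1-\gamma_\infty)\,\frac{\nu[f\ln(1/w)]}{\ln L}
\longrightarrow[\![P(f)-\rho(f)]\!].
\label{lim2}
\end{equation}

The left-hand sides of (\ref{lim1}) and (\ref{lim2}) are integrals of $f$ against
positive measures in $E$. By Lemma~\ref{dos}, the right-hand sides are integrals of
$f$ against continuous densities with Gaussian tails. Such measures are determined
by their moments, so the convergence is weak convergence, and it extends to
$f=1_I$. By (\ref{palm}), $S_L=\nu[1_I\ln(1/w)]/\nu[1_I]$. This proves the formula
for $D_1^{\rm s}$.

For the typical exponent we use the second identity in (\ref{ids}). Since
$J(0,x)=b^2/[b^2+d(x,0)^2]$, it gives
\[
\Bigl|\ln{\cal I}_\alpha-\ln\frac{b^2}{w\,d(s,0)^2}\Bigr|
\le\sum_j\ln\Bigl[1+\frac{b^2}{d(x_j,0)^2}\Bigr].
\]
By the bound on correlation functions, the $M$-integral of the right-hand side is
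$O(L)$. By (\ref{lim1}), $M[1_I]$ is of order $L$. Under $M$ the variable $s$ is
independent of $(E,w)$ and has density proportional to $\gamma$, so the mean of
$\ln d(s,0)$ is $\ln L+O(1)$. Hence $A_L=2\ln L-S_L+O(1)$, that is,
$\alpha_0^{\rm s}=2-D_1^{\rm s}$.
\eop

\section{Limiting cases}
\label{s5}

From (\ref{calN}) one has $0<z\cN'<\cN$. Equation (\ref{wall}) then shows that at
the hard wall
\[
0<D_1^{\rm s}<1<\alpha_0^{\rm s}<2
\]
for all $b$ and $E$. In particular $\alpha_0^{\rm s}\neq D_1^{\rm s}$, so the states
are multifractal at every coupling. The relation
$\alpha_0^{\rm s}+D_1^{\rm s}=2$ agrees with the symmetry $\Delta_q=\Delta_{1-q}$
of Ref.~\onlinecite{symmetry}. In the two limits below we take the hard wall,
$E=0$, and unit site density.

\subsection{$b\gg1$}

The function $z\cN'(z)$ is bounded and tends to $2/\beta$ as $z\to\infty$. For
$\beta=1$ this is seen by using $ze^{-\xi}/\sqrt{\pi\xi}$ as the integration
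variable. Hence $\ln z\sim\pi\beta b$ and $zF'/F\sim3/(2\ln z)$, so that
\begin{equation}
1-D_1^{\rm s}\sim\frac{3}{2\pi\beta b}.
\end{equation}
The $\sigma$-model value in the bulk is $1/(2\pi\beta b)$ \cite{ME}. The ratio is
therefore exactly $3$, to be compared with the numerical estimate $R_0=2.78$ of
Ref.~\onlinecite{source}.

A heuristic calculation suggests that $3$ is also the correct value on the lattice.
In the $\sigma$-model the exponent is inversely proportional to the energy of the
profile $\ln x$ per unit of $\ln x$. For the kernel $(x-x')^{-2}+p(x+x')^{-2}$ this
energy is $\pi^2(2+p)/6$, against $\pi^2$ in the bulk. The resulting ratio
$6/(2+p)$ equals $3$ at $p=0$ and reproduces the known value $2$ at $p=1$.

\subsection{$b\ll1$}

As $z\to0$ we have $\cN\sim z$, while $\cN-z\cN'\sim z^2/2$ for $\beta=2$ and
$\cN-z\cN'\sim z^2/\pi$ for $\beta=1$. With $z\sim2\pi b$ this gives
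\begin{equation}
D_1^{\rm s}\sim\frac{\pi b}{\sqrt2}\quad(\beta=2),\qquad
D_1^{\rm s}\sim\sqrt2\,b\quad(\beta=1).
\end{equation}
Both values agree with the real-space renormalization of
Ref.~\onlinecite{source}. For $\beta=1$ one must replace $b$ by $b/\sqrt2$ there,
because our diagonal variance is $2$.

\subsection{Dependence on the boundary parameter}

Keep $b$ and $z$ fixed and vary $z_-$. The right-hand side of (\ref{result}) is
continuous in $z_-$. It tends to the hard-wall value as $z_-\to0$ and to zero as
$z_-\to\infty$. A single bulk thus supports a continuum of boundary exponents. This
is the phenomenon found in Ref.~\onlinecite{source}, here for a different boundary
parameter and at every coupling.

For $\beta=2$ the quantity
$\chi=d\rho/dP=\Li_{-1/2}(-\zeta)/\Li_{1/2}(-\zeta)$ is the level compressibility of
the MNS ensemble \cite{KYC}. Regard it as a function of the density of states. Then
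the theorem at a single energy becomes
\begin{equation}
\frac1{1-D_1^{\rm s}}=\frac1{\rho_+-\rho_-}\int_{\rho_-}^{\rho_+}
\frac{d\rho}{\chi(\rho)},
\end{equation}
where $\rho_\pm$ are the densities of states on the two sides, and $\rho_-=0$ at a
hard wall. The boundary exponent is thus a harmonic mean of bulk compressibilities.
As the jump shrinks, $D_1^{\rm s}$ tends to $1-\chi$, the bulk value conjectured in
Ref.~\onlinecite{BG}. The homogeneous ring, $a=0$, is not itself covered by the
theorem.

\section{Conclusions}
\label{s6}

For critical power-law random matrices on Gaudin-gas sites we have obtained the
boundary exponents $D_1^{\rm s}$ and $\alpha_0^{\rm s}$ along the whole line of
couplings, for $\beta=1$ and $2$. The mechanism is simple. The local density of
states equals the pressure $P$ at the wall and relaxes to $\rho$ in the bulk. By
the sum rule (\ref{sumrule}), each logarithmic scale between the wall and $L$ then
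adds $1-\rho/P$ to the entropy of the wave functions.

The theorem concerns disorder averages. It does not give the full spectrum
$\tau_q^{\rm s}$, and it does not cover reflected hopping, $p\ne0$. It also does
not cover sites on a lattice, where the rank-one flow is not a symmetry.

We conjecture that (\ref{wall}) nevertheless holds on the lattice, provided that
$\zeta$ is fixed by the actual density of states through
$\rho=\sqrt\beta\,\zeta F'(\zeta)/4\pi^2b$. One check is available for $\beta=2$.
In terms of $n=(2\pi)^{3/2}b\rho$, the compressibility above is
\[
\chi=1-\frac{n}{\sqrt2}+\Bigl(\frac2{\sqrt3}-1\Bigr)n^2+\dots
\]
On the lattice $n\simeq2\pi b$ at the band center, and this reproduces both virial
coefficients computed in Ref.~\onlinecite{KYC}. The second-order difference found
there between the lattice and MNS models thus disappears when they are compared at
equal $b\rho$.

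\end{document}
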